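\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\ty}{\tilde y}
\newcommand{\tu}{\tilde u}
\newcommand{\tm}{\tilde m}
\keywords{Optimal control, nonlocal nonlinearity, measurable nonlinearity, no-gap second order conditions, order of growth}

\begin{document}
\title[Control with a measurable nonlocal nonlinearity]{Optimal control of a parabolic equation with a measurable nonlocal nonlinearity: second order conditions under transversal crossing}
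\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the box-constrained control of $y_t-\Delta y+a(\int_\Omega y)y=u\chi_\omega$. Kenne, Djomegne and Mophou gave a second order condition for quadratic growth when $a$ is of class $C^2$. Here $a$ is a bounded Borel function with normalized point values. We assume that the reference mass meets the set where $a$ is not $C^2$ only transversally and at interior times. Unless $a$ is $H^1$ near the values crossed, we also assume that the target is $H^1$ in time near the crossings. We derive first order conditions and an explicit second order form. At a stationary pair, positivity of this form on the critical cone is equivalent to quadratic growth after a change of time. For $a\in H^1$ it is equivalent to the usual quadratic growth in $L^2$. Under a nondegeneracy condition the threshold $H^1$ is sharp, and positivity of the form gives a growth rate in $L^2$ determined exactly by the $L^2$ modulus of continuity of $a$. Every order between $2$ and $4$ occurs.
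\end{abstract}
\maketitle

\section{Introduction}
Fix a bounded Lipschitz domain $\Omega\subset\R^n$, $n\ge1$, a subset $\omega\subset\Omega$ of positive measure, and $T>0$. Write $Q=\Omega\times(0,T)$ and $\omega_T=\omega\times(0,T)$. We minimize
\begin{equation}\label{cost}
J(y,u)=\frac12\int_Q|y-y_d|^2\,dx\,dt+\frac\mu2\int_{\omega_T}|u|^2\,dx\,dt
\end{equation}
over the \emph{admissible pairs} $(y,u)$. These consist of a control in $\Uad=\{u\in L^\infty(\omega_T):\alpha\le u\le\beta\}$ and a weak solution of
\begin{equation}\label{state}
\left\{\begin{aligned}
y_t-\Delta y+a(l(y(t)))\,y&=u\chi_\omega&&\text{in }Q,\\
\partial_\nu y&=0&&\text{on }\partial\Omega\times(0,T),\\
y(0)&=y^0&&\text{in }\Omega,
\end{aligned}\right.
\qquad l(\varphi)=\int_\Omega\varphi\,dx .
\end{equation}
The data are $\mu>0$, real numbers $\alpha<\beta$, $y^0\in L^2(\Omega)$ and $y_d\in L^\infty(0,T;L^2(\Omega))$.

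In population dynamics, $y$ is a density, $m=l(y)$ is the total mass, and $a(m)$ is a mortality caused by crowding; see \cite{FG,KDM}. If the mortality changes abruptly at certain population levels, then $a$ has kinks or jumps. We allow much more.

\begin{assumption}\label{A1}
The function $a:\R\to\R$ is bounded and Borel. For all $r\in\R$ and $\eps>0$, the set $\{s:|s-r|+|a(s)-a(r)|<\eps\}$ has positive measure.
\end{assumption}

The second condition only normalizes point values. It holds wherever $a$ is left, right or approximately continuous. Any bounded measurable function has such a representative: take a Borel one, and replace it by its essential upper limit on a Borel null set containing the points where it is not approximately continuous.

Let $S$ be the closed set of points having no neighbourhood on which $a$ is $C^2$. Throughout, $(y,u)$ is a fixed admissible pair, and
\[
m=l(y),\qquad c=a\circ m,\qquad R=\{t\in[0,T]:m(t)\in S\}.
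\]

\begin{assumption}\label{A2}\
\begin{enumerate}[(i)]
\item $0,T\notin R$, and there is $\kappa>0$ such that each point of $R$ has a neighbourhood on which either $m'\ge\kappa$ a.e.\ or $m'\le-\kappa$ a.e.
\item Either (a) $t\mapsto y_d(t)\in L^2(\Omega)$ is of class $H^1$ near $R$, or (b) $a$ is of class $H^1$ near $m(R)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{A2} is void if $a\in C^2$. The set $S$ may contain intervals. Transversality is automatic in harvesting problems with $\beta\le0$, $a\ge a_0>0$ and $S\subset(0,\infty)$, because then $m'\le-a_0m$ near $R$.
\end{remark}

Kenne, Djomegne and Mophou \cite{KDM} studied this problem for bounded data and a bounded, positive, nondecreasing $a\in C^2$ with bounded first and second derivatives. Their Theorem 6.5 states that a stationary control at which the reduced Hessian is positive on the critical cone satisfies a quadratic growth condition in $L^2(\omega_T)$. The proof rests on the abstract theorem of Casas and Tr\"oltzsch \cite{CT12}. For strong local solutions of smooth parabolic problems, see \cite{CT16}.

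Less is known without smoothness. Betz \cite{Betz} gave sufficient conditions for nonsmooth semilinear parabolic equations, using sign conditions on multipliers. No-gap conditions for elliptic equations were found by Clason, Nhu and R\"osch \cite{CNR} for continuous piecewise $C^2$ diffusion coefficients, and by Nhu \cite{Nhu} for $\max(0,y)$. Both papers impose structural hypotheses on the state near the kinks. Court, Kunisch and Pfeiffer \cite{CKP} use a change of time for parabolic equations whose switching times are decision variables. In finite dimensions, quadratic conditions for extremals with finitely many control jumps are developed in \cite{MO,Osm,AM}. For Lagrangians that are merely Borel, reparametrization yields first order conditions of Du Bois-Reymond type \cite{DF}. We are not aware of earlier no-gap second order conditions for a merely measurable dependence on the state.

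Three obstacles arise in our setting.
\begin{itemize}
\item We cannot rely on a control-to-state map or on an adjoint equation containing $a'$. Near $R$, the mean value of the adjoint state is determined by a Hamiltonian identity instead.
\item Near $R$ we compare two trajectories at equal masses rather than at equal times, so that the rough terms cancel. This defines a change of time $\theta$. For competitors that are close only in $L^2$, $\theta$ need not be monotone.
\item The optimal control inherits the roughness of $a$, and quadratic growth in $L^2$ can fail.
\end{itemize}

Under Assumptions \ref{A1} and \ref{A2}, Theorem \ref{main} shows that at a stationary pair the positivity of an explicit form $\cQ$ on the critical cone is \emph{equivalent} to
\[
J(\ty,\tu)\ge J(y,u)+\tfrac\nu2\|\tu-u\circ\theta\|^2_{L^2(\omega_T)}
\]
for some $\nu>0$ and all admissible pairs with $\ty$ close to $y$ in $L^2(Q)$. For $a\in C^2$, $\theta$ is the identity and $\cQ$ is the reduced Hessian, so this contains \cite[Theorem 6.5]{KDM}. Theorem \ref{rate} converts the estimate into a growth rate for $\|\tu-u\|_{L^2}$, which is exact under the nondegeneracy condition \eqref{ND}. By Corollary \ref{threshold}, the conclusion of \cite{KDM} remains true if $a$ is $H^1$ near $m(R)$. Under \eqref{ND} it is false for every other $a$.

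Changes of time and Hamiltonian identities are classical tools, used in \cite{CKP,DF,MO,AM}. Reading the control as a function of the state recalls Weierstrass fields, and our argument by contradiction follows \cite{CT12}. The main new step is the exact identity of Proposition \ref{exact}, which holds for nonmonotone $\theta$ and needs no regularity of $a$ on $S$.

Section \ref{s2} collects notation and two lemmas. Section \ref{s3} constructs changes of time and comparison pairs. Sections \ref{s4} and \ref{s5} treat first and second order conditions, and Section \ref{s6} lists what remains open. The appendix shows that the hypotheses can be met with arbitrarily rough $a$.

\section{Preliminary results}\label{s2}
Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|_H$. Let $V=H^1(\Omega)$, and let $A:V\to V^*$ be the Neumann realization of $-\Delta$. The norms of $L^2(0,T;H)$ and $L^2(0,T)$ are both written $\|\cdot\|$. Functions on $\omega$ are extended by zero, and scalars are identified with constant functions of $x$. Constants $C$ may depend on $(y,u)$ but not on competing pairs.

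States lie in $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V^*)$. This space embeds in $C([0,T];H)$, and compactly in $L^2(Q)$. We use the usual energy estimate for linear parabolic equations. We also use maximal regularity: if $\varphi'+A\varphi\in L^2(Q)$ and $\varphi(0)=0$, then $\varphi',A\varphi\in L^2(Q)$ and $\varphi\in C([0,T];V)$, with the corresponding bounds. Thus admissible states are bounded in $W(0,T)$ and have this further regularity away from $t=0$. Their masses satisfy $\tm'=l(\tu)-a(\tm)\tm$ and are uniformly Lipschitz. In particular, $\|\ty-y\|\to0$ implies $\tm\to m$ uniformly.

Assumptions \ref{A1} and \ref{A2} are in force from now on. By compactness of $R$, we can fix disjoint intervals $I_j=[t_j^0,t_j^3]\subset(0,T)$, $j=1,\dots,N$, ordered from left to right, and signs $\sigma_j$ with $\sigma_jm'\ge\kappa$ a.e.\ on $I_j$. We can also fix nondegenerate subintervals
\[
I_j^-=[t_j^0,t_j^1],\qquad K_j=[t_j^1,t_j^2],\qquad I_j^+=[t_j^2,t_j^3]
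\]
such that $R$ lies in the interior of $K=\bigcup K_j$. Put $I=\bigcup I_j$. In case (a) we arrange that $y_d\in H^1(I;H)$. If $R=\emptyset$, we take $N=0$.

The compact set $m(\overline{[0,T]\setminus K})$ does not meet $S$. Choose $b\in C_c^2(\R)$ equal to $a$ on an open neighbourhood $\mathcal O$ of this set, and put
\[
g(r)=rb(r),\qquad L=m^{-1}(\mathcal O).
\]

The map $m|_{I_j}$ is bi-Lipschitz, and $c$ is continuous near the ends of $I_j$. Hence Assumption \ref{A1} gives:
\begin{equation}\label{dense}
\text{every $t\in I$ is a limit of times $t_k$ outside any given null set, with $c(t_k)\to c(t)$.}
\end{equation}
We use bounded Borel representatives of $y_d$ and $u$. The former is continuous on $I$ in case (a), and the latter takes values in $U=\{v\in L^2(\omega):\alpha\le v\le\beta\}$. At \emph{every} $t\in I$ we define
\[
y'=u-Ay-cy,\qquad m'=l(u)-cm .
\]
Then $y'$ is bounded on $I$ with values in $V^*$. By \eqref{dense}, after replacing $u(t)$ by $\beta$ or $\alpha$ on a null set, we may assume that
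\begin{equation}\label{trans}
\sigma_jm'(t)\ge\kappa\qquad\text{for every }t\in I_j .
\end{equation}

Let $\cX$ be the space of $\xi\in H^1(0,T)$ that vanish outside $I$ and are affine on each $I_j^\pm$. A \emph{change of time} is a Lipschitz map $\theta(t)=t+\xi(t)$ with $\xi\in\cX$ and $\theta(I_j)\subset I_j$ for all $j$. It need not be monotone. We write $F_\theta=F\circ\theta$, so that $y'_\theta$ means $y'\circ\theta$.

\begin{lemma}\label{time}
Let $X$ be a separable Hilbert space, let $F:I\to X$ be bounded and Borel, and let $G,G_1\in L^2(I;X)$. Let $\theta$ and $\theta_k$ be changes of time.
\begin{enumerate}[(i)]
\item $\frac{d}{dt}\int_t^{\theta(t)}F=\theta'F_\theta-F$ a.e. In particular, $\int_I(F_\theta-F)=-\int_I\xi'F_\theta$.
\item $\|F_\theta\|_{L^2(I)}\le\|F\|_{L^2(I)}+\|\xi'\|\sup|F|$. If $\|\xi_k'\|\to0$, then $F_{\theta_k}\to F$ in $L^2(I;X)$.
\item The function $t\mapsto\int_t^{\theta(t)}|G|$ has $L^2(I)$ norm at most $2\|\xi\|_\infty\|G\|_{L^2(I)}$. If $d_k\to0^+$ and $\xi_k/d_k\to\zeta$ uniformly, then in $L^2(I;X)$
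\[
\frac1{d_k}\int_t^{\theta_k(t)}G\to\zeta G,\qquad
\frac1{d_k^2}\int_t^{\theta_k(t)}(\theta_k(t)-s)G(s)\,ds\to\frac{\zeta^2}2G,
\]
and
\[
\frac1{d_k^2}\int_I\int_t^{\theta_k(t)}\Big(G_1(s),\int_t^sG\Big)_X\,ds\,dt\to\frac12\int_I\zeta^2(G_1,G)_X .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The formula $\int_{\theta(s)}^{\theta(t)}F=\int_s^t\theta'F_\theta$ holds for continuous scalar $F$ and is stable under bounded pointwise limits. It therefore holds for bounded Borel $F$, and the vector case follows by duality.

(ii) Apply (i) to $|F|^2$. With $x=\|F_\theta\|_{L^2(I)}$ this gives $x^2\le\|F\|_{L^2(I)}^2+x\|\xi'\|\sup|F|$, which implies the bound. For the convergence, approximate $F$ in $L^2$ by continuous functions with the same supremum bound, and apply the bound to the difference.

(iii) The estimate is Young's inequality for convolution with the indicator of $[-\|\xi\|_\infty,\|\xi\|_\infty]$. It shows that the three expressions are bounded, linear or bilinear, in $G$ and $G_1$, uniformly in $k$. The limits are clear for continuous functions and extend by density.
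\end{proof}

\begin{lemma}\label{scalar}
Let $k_0$ and $\rho$ be measurable, with $|k_0|\le M$ on $(0,T)$ and $\kappa\le\sigma_j\rho\le M$ on $I_j$. For each $F\in L^2(0,T)$ there is exactly one $(e,\xi)\in H^1(0,T)\times\cX$ such that
\[
e'+k_0e=F-\rho\xi',\qquad e(0)=0,\qquad e=0\text{ on }K .
\]
Moreover, $\|e\|_{H^1}+\|\xi'\|\le C\|F\|$, with $C$ independent of $k_0$ and $\rho$ for fixed $M$.
\end{lemma}
\begin{proof}
Proceed from left to right, and put $\Gamma(t)=\exp\int_0^tk_0$. Outside $I$ we solve a linear ODE. On $I_j^-$, the condition $e(t_j^1)=0$ determines the constant slope $\xi'$ through
\begin{equation}\label{slope}
\xi'\int_{I_j^-}\Gamma\rho=\Gamma(t_j^0)e(t_j^0)+\int_{I_j^-}\Gamma F .
\end{equation}
The integral on the left is bounded away from zero. On $K_j$ we must have $\xi'=F/\rho$. On $I_j^+$ we must have $\xi'=-\xi(t_j^2)/|I_j^+|$. Each step preserves the estimate.
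\end{proof}

\section{Existence and convergence of comparison pairs}\label{s3}
Let $(\ty,\tu)$ be admissible, with mass $\tm$. If $\|\tm-m\|_\infty$ is small enough, there is a unique change of time $\theta$ such that
\[
\tm(t)=m(\theta(t))\qquad\text{for }t\in K,
\]
and $\|\xi\|_\infty\le\|\tm-m\|_\infty/\kappa$. Reducing the threshold, we also have $\tm(t)\in\mathcal O$ and $\theta(t)\in L$ for $t\in\overline{[0,T]\setminus K}$. Pairs below this threshold are called \emph{close}, and $\theta$ is called their \emph{clock}. We put
\[
w=\tu-u_\theta,\qquad\eta=\ty-y_\theta,\qquad e=l(\eta)=\tm-m_\theta,\qquad\delta J=J(\ty,\tu)-J(y,u).
\]

For $h\in L^2(\omega_T)$, let $(z,\zeta)=(z_h,\zeta_h)\in W(0,T)\times\cX$ solve the linearized system
\begin{equation}\label{lin}
z'+Az+cz+b'(m)l(z)y=h-\zeta'y',\qquad z(0)=0,\qquad l(z)=0\text{ on }K .
\end{equation}
Testing with $1$ and applying Lemma \ref{scalar} determines $l(z)$ and $\zeta$, and the equation then determines $z$. So \eqref{lin} has a unique solution, which depends linearly and continuously on $h$.

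\begin{proposition}\label{conv}
Every close pair satisfies
\begin{equation}\label{err}
\eta'+A\eta+c_\theta\eta+\big(b(\tm)-b(m_\theta)\big)\ty=w-\xi'y'_\theta,\qquad\eta(0)=0,
\end{equation}
and
\begin{equation}\label{est}
\|\xi'\|+\|\eta\|_{W(0,T)}+\|\ty-y\|\le C\|w\| .
\end{equation}
If $d_k\to0^+$ and a sequence of close pairs satisfies $w_k/d_k\rightharpoonup h$ in $L^2(\omega_T)$, then $\xi_k/d_k\rightharpoonup\zeta_h$ in $H^1(0,T)$ and $\eta_k/d_k\rightharpoonup z_h$ in $W(0,T)$.
\end{proposition}
\begin{proof}
By Lemma \ref{time}(i), $y_\theta\in W(0,T)$ and $(y_\theta)'=(1+\xi')y'_\theta$. We also have
\[
a(\tm)-a(m_\theta)=b(\tm)-b(m_\theta).
\]
Indeed, both sides vanish on $K$, and outside $K$ both arguments lie in $\mathcal O$. Subtracting the equations of $\ty$ and $y_\theta$ now gives \eqref{err}.

Testing \eqref{err} with $1$ gives $e'+k_0e=l(w)-m'_\theta\xi'$, with $k_0$ uniformly bounded. Lemma \ref{scalar} and \eqref{trans} bound $\xi'$ and $e$. The energy estimate then bounds $\eta$, and Lemma \ref{time}(iii) bounds $y_\theta-y$. This proves \eqref{est}.

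For the last claim, the quotients are bounded by \eqref{est}, and $\|\xi_k'\|\to0$. By Lemma \ref{time}(ii), $c_{\theta_k}\to c$ and $y'_{\theta_k}\to y'$ in measure on $I$, with uniform bounds. Moreover $\ty_k\to y$ in $L^2(Q)$, and $e_k/d_k$ converges uniformly along subsequences. Divide \eqref{err} by $d_k$. Every weak cluster point solves \eqref{lin}, and uniqueness concludes the proof.
\end{proof}

\begin{proposition}\label{recov}
Let $h\in L^\infty(\omega_T)$ satisfy $u+\eps h\in\Uad$ for small $\eps\ge0$. For small $\eps\ge0$ there are close pairs $(\ty_\eps,\tu_\eps)$ whose clocks satisfy
\[
\tu_\eps=(u+\eps h)\circ\theta_\eps,\qquad\|\xi_\eps'\|_\infty\le C\eps,\qquad
\theta_\eps'=1+\eps\,(l(h)/m')\circ\theta_\eps\ \text{ on }K .
\]
The numbers $\xi_\eps(t_j^1)$ are continuous in $\eps$. As $\eps\to0$, we have $\|\ty_\eps-y\|+\|\tu_\eps-u\|\to0$ and $w_\eps/\eps\to h$ strongly.
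\end{proposition}
\begin{proof}
\textbf{Step 1. The mass and the clock.} We seek $\tm=(m+D)\circ\theta$ with $D=0$ on $\theta(K)$. On an interval outside $K$ where $\theta'=1+\lambda$ is constant, the mass equation for the control $(u+\eps h)_\theta$ becomes, in the variable $s=\theta(t)\in L$,
\begin{equation}\label{Deq}
(1+\lambda)D'=\eps l(h)-\lambda m'-g(m+D)+g(m).
\end{equation}
Start from $D(0)=0$ and use $\lambda=0$ outside $I$. Suppose that the construction has reached $t_j^0$, with a value $D_0$ that is Lipschitz in $\eps$ and vanishes at $\eps=0$.

Let $D(s;\lambda,\eps,D_0)$ be the solution of \eqref{Deq} starting there. On $I_j^-$ we need
\[
\Psi(\lambda,\eps,D_0):=D\big(t_j^1+\lambda|I_j^-|;\lambda,\eps,D_0\big)=0 .
\]
The derivative of $D$ in the parameters is jointly continuous in $s$ and the parameters. The Lipschitz constant of $D$ in $s$ is $O(|\lambda|+|\eps|+|D_0|)$. Hence $\Psi$ is strictly differentiable at the origin, where it vanishes, and
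\[
\partial_\lambda\Psi(0)=-\int_{I_j^-}m'(s)\exp\Big(-\int_s^{t_j^1}g'(m)\Big)ds\ne0 .
\]
The contraction principle gives a locally unique root $\lambda$, which is Lipschitz in $\eps$ and vanishes at $\eps=0$.

On $K_j$, define $\theta$ by
\[
\int_{\theta(t_j^1)}^{\theta(t)}\big(1+\eps l(h)/m'\big)^{-1}ds=t-t_j^1 .
\]
Then $\tm=m_\theta$ satisfies $\tm'=l(u+\eps h)_\theta-a(\tm)\tm$ there. On $I_j^+$, take $\lambda=-\xi(t_j^2)/|I_j^+|$ and solve \eqref{Deq} from $D(\theta(t_j^2))=0$. Then continue with $\lambda=0$. All endpoint values are Lipschitz in $\eps$ and reduce to the reference values at $\eps=0$, so the induction continues. We obtain $\|\tm-m\|_\infty+\|\xi'\|_\infty\le C\eps$. In particular, $g(\tm)=a(\tm)\tm$ outside $K$.

\textbf{Step 2. The state.} Let $\ty_\eps$ solve the linear equation $\ty'+A\ty+a(\tm)\ty=(u+\eps h)_\theta$ with $\ty(0)=y^0$. Its mass solves the same linear ODE as $\tm$, so it equals $\tm$. The pair is therefore admissible, and its clock is $\theta$. The convergences follow from \eqref{est} and Lemma \ref{time}(ii).
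\end{proof}

\section{Optimality conditions}\label{s4}
\subsection{The adjoint state}
Let $\Pi$ be the orthogonal projection of $H$ onto the functions of mean zero. Let $\psi$ solve
\[
-\psi'+A\psi+c\psi=\Pi(y-y_d),\qquad\psi(T)=0 .
\]
Then $\psi',A\psi\in L^2(Q)$ and $\psi\in C([0,T];V)$. We use the equation to define $\psi'$ at every time. For a bounded scalar function $p(t)$, put $q=\psi+p$ and
\begin{align}
\dot q&=Aq+cq+b'(m)(y,q)-y+y_d,\label{qdot}\\
E&=\tfrac12|y|_H^2+\tfrac\mu2|u|_H^2+\langle y',q\rangle\qquad\text{on }I.\notag
\end{align}
The dot is a notation, not a derivative. We have $\dot q=\psi'+\dot p$, where
\[
\dot p=cp+b'(m)(y,\psi+p)-l(y-y_d)/|\Omega|
\]
is a bounded scalar function.

\begin{definition}\label{stat}
The pair $(y,u)$ is \emph{stationary} if there is $p\in L^\infty(0,T)$ such that:
\begin{enumerate}[(S1)]
\item $p$ is Lipschitz with $p'=\dot p$ on each component of $[0,T]\setminus K$, and $p(T)=0$;
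\item $u=\min(\max(\alpha,-q/\mu),\beta)$ a.e.\ in $\omega_T$;
\item on each $I_j$, $E$ coincides a.e.\ with a primitive $\cE$ of $(y',y_d)$.
\end{enumerate}
\end{definition}

Condition (S1) says that $q$ solves the adjoint equation of \cite{KDM} outside $K$. On $K$, the Hamiltonian identity (S3) replaces the equation for the mean of $q$.

Let $\mathfrak h(\varphi)=\min_{v\in U}\{\frac\mu2|v|_H^2+(\varphi,v)\}$. This function is concave and $C^1$ on $H$, and its gradient is the minimizer. Under (S2),
\[
E=\tfrac12|y|_H^2+\mathfrak h(q)-(\nabla y,\nabla q)-c\,(y,q).
\]
On any subinterval of $I\cap L$ where $p\in H^1$, we may differentiate this formula, using $c'=b'(m)m'$. The result is
\begin{equation}\label{Eprime}
E'-(y',y_d)=(y',q'-\dot q)=m'(p'-\dot p).
\end{equation}

\begin{proposition}\label{reg}
Let $(y,u)$ be stationary. Then $p$ and $u$ have Borel representatives for which (S2), (S3) and \eqref{trans} hold at every $t\in I$. There is $\phi\in L^2(I)$, $\phi\ge0$, such that
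\begin{equation}\label{inherit}
|p(t)-p(s)|+|u(t)-u(s)|_H\le C|c(t)-c(s)|+\Big|\int_s^t\phi\Big|\qquad(s,t\in I_j).
\end{equation}
Moreover, $p$ is locally Lipschitz on $L$, with $p'=\dot p$. In case (b), $u\in H^1(0,T;H)$ and $y\in H^2(I;H)$.
\end{proposition}
\begin{proof}
For real $p_0,c_0$, define
\[
\Phi(t,p_0,c_0)=\tfrac12|y(t)|_H^2+\mathfrak h(\psi(t)+p_0)-(\nabla y(t),\nabla\psi(t))-c_0(y(t),\psi(t)+p_0)-\cE(t).
\]
The equations of $y$ and $\psi$ give
\[
(\nabla y,\nabla\psi)'=(u-cy,A\psi)+(Ay,c\psi-\Pi(y-y_d))\in L^2(I).
\]
Hence there is $\phi\in L^2(I)$, with $\phi\ge|\psi'|_H$, such that $|\partial_t\Phi|\le\phi$ for $(p_0,c_0)$ in a given bounded set. On that set, $\Phi$ is Lipschitz in $(p_0,c_0)$. It is also concave in $p_0$. For $t$ outside a null set,
\begin{equation}\label{root}
\Phi(t,p(t),c(t))=0,\qquad\partial_{p_0}\Phi(t,p(t),c(t))=m'(t).
\end{equation}
Take two such times in $I_j$, labelled so that $\sigma_j(p(t)-p(s))\ge0$. By concavity,
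\[
\kappa|p(t)-p(s)|\le-\Phi(t,p(s),c(t))=\Phi(s,p(s),c(s))-\Phi(t,p(s),c(t))\le C|c(t)-c(s)|+\Big|\int_s^t\phi\Big|.
\]
Thus $p(t)$ is a uniformly continuous function of $(t,c(t))$. By \eqref{dense}, this function extends continuously to the whole graph of $c|_{I_j}$. Define $p$ by this extension, and define $u$ by (S2). Then \eqref{root} and \eqref{trans} extend to all $t\in I_j$, and \eqref{inherit} follows after enlarging $\phi$.

On $I\cap L$ the function $c$ is locally Lipschitz, so $p$ is locally $H^1$ by \eqref{inherit}. Then (S3) and \eqref{Eprime} give $p'=\dot p$ there. Together with (S1), this covers $L$.

In case (b), $c\in H^1(0,T)$. Hence $p$ and $u$ are $H^1$ in time, and so is $u-cy$ away from $t=0$. Maximal regularity, applied to the time derivative of $y$ multiplied by a cutoff, gives $y\in H^2(I;H)$.
\end{proof}

For stationary pairs we always use these representatives.

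\begin{lemma}\label{dual}
Suppose either that $p$ satisfies (S1) and $\theta$ is the identity, or that $(y,u)$ is stationary and $\theta$ is a clock. If $\eta\in W(0,T)$, $\eta(0)=0$ and $l(\eta)=0$ on $K$, then
\[
\int_0^T\big\langle\eta'+A\eta+c_\theta\eta+b'(m_\theta)l(\eta)y_\theta,q_\theta\big\rangle
=\int_0^T(y_\theta-y_{d,\theta},\eta)-\int_I\xi'\langle\dot q_\theta,\eta\rangle .
\]
\end{lemma}
\begin{proof}
Since $\psi_\theta\in W(0,T)$ vanishes at $T$, we have $\int\langle\eta',\psi_\theta\rangle=-\int\theta'\langle\psi'_\theta,\eta\rangle$. Both $l(\eta)$ and $l(\eta)'$ vanish a.e.\ on $K$. On each component of $[0,T]\setminus K$ we have $(p_\theta)'=\theta'\dot p_\theta$, and $l(\eta)p_\theta$ vanishes at the endpoints. Therefore
\[
\int_0^T\langle\eta',q_\theta\rangle=-\int_0^T(1+\xi')\langle\dot q_\theta,\eta\rangle .
\]
Inserting \eqref{qdot} gives the claim.
\end{proof}

\subsection{First order necessary optimality conditions}
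We call $(y,u)$ a \emph{local solution} if $\delta J\ge0$ for all admissible pairs with $\|\ty-y\|+\|\tu-u\|$ small enough.

\begin{theorem}\label{first}
Under Assumptions \ref{A1} and \ref{A2}, a local solution $(y,u)$ is stationary.
\end{theorem}
\begin{proof}
\textbf{Step 1. Construction of $p$.} Write $E=E_0+m'p$, where $E_0\in L^\infty(I)$ does not depend on $p$. Solve $p'=\dot p$ backwards from $p(T)=0$. Suppose that $p$ is known to the right of $K_j$. Choose the primitive $\cE$ on $I_j$ so that $\int_{I_j^+}(E-\cE)=0$, and put $p=(\cE-E_0)/m'$ on $K_j$.

To the left of $K_j$, solve $p'=\dot p$ with a terminal value chosen so that $\int_{I_j^-}(E-\cE)=0$. This is possible because $m'$ has a fixed sign on $I_j^-$ and nonzero solutions of the homogeneous ODE do not vanish. The resulting $p$ satisfies (S1), and
\begin{equation}\label{orth}
\int_I\zeta'(E-\cE)=0\qquad\text{for all }\zeta\in\cX .
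\end{equation}

\textbf{Step 2. The first variation.} Take $h\in\Uad-u$ and the pairs of Proposition \ref{recov}. By Proposition \ref{conv} and Lemma \ref{time}, $(\ty_\eps-y)/\eps\to z+\zeta y'$ in $L^2(Q)$, and
\[
\frac{\|\tu_\eps\|^2-\|u\|^2}{\eps}\to\int_0^T\big[2(u,h)-\zeta'|u|_H^2\big].
\]
Lemma \ref{dual} gives $\int(y-y_d,z)=\int[(q,h)-\zeta'\langle y',q\rangle]$. Integration by parts gives $\int\zeta(y-y_d,y')=\int\zeta'(\cE-\frac12|y|_H^2)$. Consequently
\[
0\le\lim_{\eps\to0^+}\frac{\delta J}\eps=\int_0^T(\mu u+q,h)-\int_I\zeta'(E-\cE).
\]
By \eqref{orth}, this is the variational inequality equivalent to (S2). Now \eqref{Eprime} shows that $E-\cE$ is constant on each $I_j^\pm$. Its mean there is zero, so (S3) holds.
\end{proof}

\section{Second order optimality conditions}\label{s5}
Let $(y,u)$ be stationary. The critical cone $C(u)$ consists of the $h\in L^2(\omega_T)$ such that
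\[
h\ge0\text{ where }u=\alpha,\qquad h\le0\text{ where }u=\beta,\qquad h=0\text{ where }\mu u+q\ne0 .
\]
With $(z,\zeta)$ given by \eqref{lin}, define
\begin{equation}\label{form}
\begin{split}
\cQ(h)={}&\mu\|h\|^2+\|z\|^2-\int_{[0,T]\setminus K}\big[2a'(m)l(z)(z,q)+a''(m)l(z)^2(y,q)\big]\,dt\\
&+2\int_I\zeta'\langle\dot q,z\rangle\,dt+\mathcal D(h),
\end{split}
\end{equation}
where
\[
\mathcal D(h)=\int_I(y_d',2\zeta z+\zeta^2y')\ \text{ in case (a)},\qquad
\mathcal D(h)=-\int_I\big(y_d,(2\zeta z+\zeta^2y')'\big)\ \text{ in case (b)}.
\]
In case (b), $y'$ is bounded in $H$ on $I$ by Proposition \ref{reg}. Maximal regularity in \eqref{lin} and \eqref{err} then gives
\begin{equation}\label{maxreg}
\|z'\|\le C\|h\|,\qquad\|\eta'\|\le C\|w\| .
\end{equation}
So $\cQ$ is a continuous quadratic form in both cases, and the two formulas for $\mathcal D$ agree when both apply. The form involves no derivative of $a$ on $S$. If $R=\emptyset$, it is the reduced Hessian of \cite{KDM}.

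\subsection{Expansion of the cost functional}
\begin{proposition}\label{exact}
If $(y,u)$ is stationary, every close pair satisfies
\begin{equation}\label{identity}
\delta J=\int_0^T(\mu u_\theta+q_\theta,w)+\frac\mu2\|w\|^2+\cR,
\end{equation}
and the integral in \eqref{identity} is nonnegative. Here
\begin{align*}
\cR&=\frac12\|\eta\|^2-\int_0^T(B,q_\theta)+\int_I\xi'\langle\dot q_\theta,\eta\rangle+\cT,\\
B&=\big(b(\tm)-b(m_\theta)\big)\eta+\big(b(\tm)-b(m_\theta)-b'(m_\theta)e\big)y_\theta,\\
\cT&=\int_I(y_{d,\theta}-y_d,\eta)+\int_I\big[E_\theta-E-(y_\theta-y,y_d)\big].
\end{align*}
\end{proposition}
\begin{proof}
Expand $J$ around $(y_\theta,u_\theta)$, and apply Lemma \ref{time}(i) to $|y|_H^2+\mu|u|_H^2$. This gives
\begin{align*}
\delta J={}&\frac12\|\eta\|^2+\frac\mu2\|w\|^2+\int_0^T\big[(y_\theta-y_d,\eta)+\mu(u_\theta,w)\big]\\
&-\frac12\int_I\xi'\big(|y_\theta|_H^2+\mu|u_\theta|_H^2\big)-\int_I(y_\theta-y,y_d).
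\end{align*}
By \eqref{err} and Lemma \ref{dual},
\[
\int_0^T(y_\theta-y_{d,\theta},\eta)=\int_0^T(w-B,q_\theta)-\int_I\xi'\langle y'_\theta,q_\theta\rangle+\int_I\xi'\langle\dot q_\theta,\eta\rangle .
\]
Substitute this into the previous formula. The terms containing $\xi'$ but not $\eta$ add up to $-\int_I\xi'E_\theta=\int_I(E_\theta-E)$, which proves \eqref{identity}. The integral in \eqref{identity} is nonnegative because $\tu(t)\in U$ and (S2) holds at the time $\theta(t)$.
\end{proof}

\begin{lemma}\label{limit}
Let $(y,u)$ be stationary, and consider a sequence of close pairs.
\begin{enumerate}[(i)]
\item If $\|\ty_k-y\|\to0$, then $\cR_k\to0$.
\item If $d_k\to0^+$ and $w_k/d_k\rightharpoonup h$, then $\cR_k/d_k^2\to\frac12\big(\cQ(h)-\mu\|h\|^2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\{A\psi(t):t\in I\}$ is compact in $V^*$, the space $H$ is dense in $V^*$, and $\dot q-A\psi$ is bounded in $H$. Hence, for every $\delta>0$, there is $C_\delta$ independent of $\theta$ such that
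\begin{equation}\label{ehr}
\|\langle\dot q_\theta,\varphi\rangle\|_{L^2(I)}\le\delta\|\varphi\|_{L^2(0,T;V)}+C_\delta\|\varphi\| .
\end{equation}

\textbf{Step 1. Proof of (i).} The controls are bounded, so by \eqref{est} the sequences $\xi_k'$ and $\eta_k$ are bounded in $L^2(0,T)$ and $W(0,T)$. Moreover, $\xi_k\to0$ and $e_k\to0$ uniformly, and $\|\eta_k\|\to0$. Every term of $\cR_k$ therefore tends to zero; for the third one, use \eqref{ehr}.

\textbf{Step 2. The first three terms in (ii).} By Proposition \ref{conv}, $\eta_k/d_k\to z$ in $L^2(Q)$, while $e_k/d_k\to l(z)$ and $\xi_k/d_k\to\zeta$ uniformly. Taylor's formula gives
\[
B_k/d_k^2\to b'(m)l(z)z+\tfrac12b''(m)l(z)^2y\qquad\text{in }L^2(Q).
\]
This limit vanishes on $K$, and $q_{\theta_k}\to q$ in $L^2(Q)$. Next, \eqref{ehr} with $\varphi=\eta_k/d_k-z$ and Lemma \ref{time}(ii) show that $\langle\dot q_{\theta_k},\eta_k/d_k\rangle\to\langle\dot q,z\rangle$ strongly in $L^2(I)$. We can therefore pass to the limit against $\xi_k'/d_k\rightharpoonup\zeta'$.

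\textbf{Step 3. The term $\cT_k$.} In case (a), (S3) gives
\[
E_\theta-E-(y_\theta-y,y_d)=\int_t^{\theta(t)}\big(y'(s),y_d(s)-y_d(t)\big)\,ds .
\]
Lemma \ref{time}(iii) then yields $\cT_k/d_k^2\to\frac12\mathcal D(h)$. In case (b), Lemma \ref{time}(i) and integration by parts give
\[
\cT=-\int_I\Big(\int_t^{\theta(t)}y_d,\eta'\Big)-\int_I\xi'(y_{d,\theta},\eta)-\int_I\xi'(E_\theta-E)-\int_I(y_\theta-y-\xi y',y_d).
\]
By \eqref{maxreg}, $\eta_k'/d_k\rightharpoonup z'$ in $L^2(Q)$. Using Lemma \ref{time}(ii) and (iii), we obtain
\[
\cT_k/d_k^2\to-\int_I\big(y_d,\ \zeta z'+\zeta'z+\zeta\zeta'y'+\tfrac12\zeta^2y''\big)=\tfrac12\mathcal D(h).\qedhere
\]
\end{proof}

\subsection{Necessary and sufficient conditions}
\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. If $(y,u)$ is a local solution, then it is stationary and $\cQ\ge0$ on $C(u)$. If $(y,u)$ is stationary, the following statements are equivalent.
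\begin{enumerate}[(A)]
\item $\cQ(h)>0$ for all $h\in C(u)\setminus\{0\}$.
\item There are $\gamma,\nu>0$ such that every admissible pair with $\|\ty-y\|\le\gamma$ is close and satisfies
\begin{equation}\label{growth}
J(\ty,\tu)\ge J(y,u)+\frac\nu2\|\tu-u\circ\theta\|^2,
\end{equation}
where $\theta$ is its clock.
\item There are $\gamma,\nu>0$ such that the same holds for every admissible pair with $\|\ty-y\|+\|\tu-u\|\le\gamma$.
\end{enumerate}
When they hold, $(y,u)$ is the unique minimizer among the pairs in (B), and these pairs satisfy $\|\ty-y\|^2\le C\,\delta J$.
\end{theorem}
\begin{proof}
\textbf{Step 1. Necessity.} Local solutions are stationary by Theorem \ref{first}. Suppose that the inequality in (C) holds with some $\nu\ge0$. Let $h\in C(u)$ be bounded, with $u+\eps h\in\Uad$ for small $\eps\ge0$. For the pairs of Proposition \ref{recov}, the integral in \eqref{identity} vanishes, because $(\mu u+q)h=0$ a.e.\ and $\theta_\eps$ is bi-Lipschitz. Lemma \ref{limit}(ii) gives
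\begin{equation}\label{attain}
\delta J/\eps^2\to\tfrac12\cQ(h),
\end{equation}
and hence $\cQ(h)\ge\nu\|h\|^2$.

Such directions are dense in $C(u)$. To see this, set a given $h$ equal to zero where $|h|>i$, where $\alpha<u<\alpha+1/i$, and where $\beta-1/i<u<\beta$, and let $i\to\infty$. So $\cQ(h)\ge\nu\|h\|^2$ on $C(u)$. This proves the first assertion and (C)$\Rightarrow$(A). The implication (B)$\Rightarrow$(C) is trivial.

\textbf{Step 2. Reduction to small perturbations.} Suppose that (A) holds and (B) fails. Then there are close pairs with $\|\ty_k-y\|\to0$ and $\delta J_k<d_k^2/k$, where $d_k=\|w_k\|$. We have $d_k>0$, since otherwise \eqref{est} shows that the pair is $(y,u)$. By \eqref{identity},
\begin{equation}\label{contra}
0\le\int_0^T(\mu u_{\theta_k}+q_{\theta_k},w_k)<\Big(\frac1k-\frac\mu2\Big)d_k^2-\cR_k .
\end{equation}
Lemma \ref{limit}(i) now forces $d_k\to0$. Along a subsequence, $h_k=w_k/d_k\rightharpoonup h$ with $\|h\|\le1$.

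\textbf{Step 3. The limit is critical.} Let $F(t)\in L^2(\omega)$ be the indicator of $\{x:u(t,x)=\alpha\}$. This is a bounded Borel function of $t$, and $F_{\theta_k}h_k\ge0$. By \eqref{est} and Lemma \ref{time}(ii), $F_{\theta_k}\to F$ in $L^2(\omega_T)$. These functions take values in $\{0,1\}$, so $F_{\theta_k}h_k\rightharpoonup Fh$. Thus $h\ge0$ where $u=\alpha$, and likewise $h\le0$ where $u=\beta$.

By Lemma \ref{limit}(ii), $\cR_k=O(d_k^2)$. Dividing \eqref{contra} by $d_k$ gives $\int(\mu u+q,h)=0$. The integrand is nonnegative by (S2), so $h\in C(u)$.

\textbf{Step 4. Conclusion.} Dividing \eqref{contra} by $d_k^2$ and using Lemma \ref{limit}(ii), we obtain
\[
\cQ(h)+\mu(1-\|h\|^2)\le0 .
\]
By (A), this forces $h=0$. Then $\mu\le0$, a contradiction. The final assertions follow from \eqref{growth} and \eqref{est}.
\end{proof}

\subsection{The order of growth in the control norm}
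For $F\in L^2(r_0,r_1)$, define
\[
\Lambda(F,\eps;[r_0,r_1])=\sup_{0<\tau\le\eps}\|F(\cdot+\tau)-F\|_{L^2(r_0,r_1-\tau)},
\]
and put
\[
\Lambda(\eps)=\eps+\sum_{j=1}^N\Lambda(a,\eps;m(I_j)).
\]
On a compact interval $\mathcal I$, Johnen's theorem \cite[Chapter 6, Theorem 2.4]{DL} states that
\begin{equation}\label{Kf}
\Lambda(F,\eps;\mathcal I)\asymp\inf_{G\in H^1(\mathcal I)}\big(\|F-G\|_{L^2(\mathcal I)}+\eps\|G'\|_{L^2(\mathcal I)}\big),
\end{equation}
with constants independent of $F$ and $\eps$. Consequently $\Lambda(2\eps)\le C\Lambda(\eps)$. Since $m|_{I_j}$ is bi-Lipschitz, we also have $\Lambda(a,\eps;m(I_j))\asymp\Lambda(c,\eps;I_j)$.

A stationary pair is \emph{nondegenerate} if there is $\kappa_0>0$ such that, for a.e.\ $t\in I$,
\begin{equation}\label{ND}
|(y(t),q(t))|\ge\kappa_0,\qquad\big|\{x\in\omega:\alpha+\kappa_0\le u(t,x)\le\beta-\kappa_0\}\big|\ge\kappa_0 .
\end{equation}
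In words, the mortality affects the Hamiltonian near $R$, and the control is not fully saturated there.

\begin{theorem}\label{rate}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $(y,u)$ be stationary.
\begin{enumerate}[(i)]
\item If (A) holds, then all pairs in (B) satisfy $\|\tu-u\|\le C\Lambda(\sqrt{\delta J})$.
\item If $R\ne\emptyset$ and \eqref{ND} holds, there are admissible pairs $(\ty^\eps,\tu^\eps)$, tending to $(y,u)$ in $L^2(Q)\times L^2(\omega_T)$ as $\eps\to0^+$, such that
\[
\delta J\le\eps^2,\qquad\|\tu^\eps-u\|\ge C^{-1}\Lambda(\eps).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1. The upper bound.} In \eqref{Kf} for $F=c$, truncation allows us to assume $|G|\le\sup|a|$. Lemma \ref{time}(ii) and (iii) give
\[
\|c_\theta-c\|_{L^2(I_j)}\le2\|c-G\|_{L^2(I_j)}+C\|\xi'\|+2\|\xi\|_\infty\|G'\|_{L^2(I_j)} .
\]
By \eqref{est}, it follows that $\|c_\theta-c\|\le C\Lambda(\|w\|)$. Then \eqref{inherit} yields
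\[
\|\tu-u\|\le\|w\|+\|u_\theta-u\|\le C\Lambda(\|w\|),
\]
and \eqref{growth} proves (i).

\textbf{Step 2. The converse of \eqref{inherit}.} Let $s,t\in I_j$, with \eqref{ND} valid at $t$. By \eqref{root},
\[
(c(t)-c(s))(y(t),q(t))=\Phi(t,p(t),c(s))-\Phi(s,p(s),c(s)).
\]
The right side is at most $C|p(t)-p(s)|+|\int_s^t\phi|$ in absolute value. On the other hand, (S2) and the second part of \eqref{ND} give
\[
|u(t)-u(s)|_H\ge\sqrt{\kappa_0}\min\big(\kappa_0,|p(t)-p(s)|/\mu\big)-|\psi(t)-\psi(s)|_H/\mu .
\]
Since $p$ is bounded, we conclude that
\begin{equation}\label{reverse}
|c(t)-c(s)|\le C|u(t)-u(s)|_H+C\Big|\int_s^t\phi\Big| .
\end{equation}

\textbf{Step 3. Translations cost $O(\tau^2)$.} Fix $j$. Let $h$ be $\sigma_j$ times the indicator of
\[
\{(t,x):t\in I_j^-,\ x\in\omega,\ \alpha+\kappa_0\le u(t,x)\le\beta-\kappa_0\}.
\]
Then $h\in C(u)$, and $\zeta_h(t_j^1)>0$ by \eqref{slope}. For the pairs of Proposition \ref{recov}, the number $\xi_\eps(t_j^1)$ is continuous in $\eps$ and is asymptotic to $\eps\zeta_h(t_j^1)$. So it takes each small value $\tau>0$ at some $\eps\le C\tau$.

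Since $h$ vanishes after $t_j^1$, this pair has $\theta(t)=t+\tau$ and $\tu(t)=u(t+\tau)$ on $K_j$. It also has $\delta J\le C\tau^2$, by \eqref{attain}. The function $c$ is Lipschitz near $I_j^-\cup I_j^+$, so \eqref{reverse} gives
\[
\|c(\cdot+\tau)-c\|_{L^2(t_j^0,t_j^3-\tau)}\le C(\|\tu-u\|+\tau).
\]
Finally, take the analogous $h$ supported in $I_N^+$. The construction then gives $\theta(t)=t$ and $\tu=u+\tau h$. Hence $\delta J\le C\tau^2$ and $\|\tu-u\|\ge\tau/C$.

Consider all these pairs with $\tau\le\eps/C_1$, where $C_1$ is so large that $\delta J\le\eps^2$. The supremum of $\|\tu-u\|$ over them is at least $\Lambda(\eps/C_1)/C\ge\Lambda(\eps)/C'$. A pair attaining half of this supremum proves (ii).
\end{proof}

\begin{corollary}\label{threshold}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider the following property: for some $\gamma,\nu>0$,
\begin{equation}\label{QG}
J(\ty,\tu)\ge J(y,u)+\frac\nu2\|\tu-u\|^2\quad\text{for all admissible pairs with }\|\tu-u\|\le\gamma .
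\end{equation}
\begin{enumerate}[(i)]
\item If $a$ is $H^1$ near $m(R)$, then \eqref{QG} holds if and only if $(y,u)$ is stationary and (A) holds. No time regularity of $y_d$ is required.
\item If $a$ is not $H^1$ near $m(R)$, and $(y,u)$ is stationary and nondegenerate, then \eqref{QG} fails.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) There is $k_1\in L^2(0,T)$ such that $|a(r)-c(t)|\le k_1(t)|r-m(t)|$ for a.e.\ $t$ and all $r$. Outside $K$ a constant suffices. On $K_j$, take a constant plus twice the Hardy--Littlewood maximal function of $a'\chi_{m(I_j)}$, evaluated at $m(t)$. This function is in $L^2$ by the maximal theorem, since $m|_{I_j}$ is bi-Lipschitz.

The energy estimate and Gronwall's lemma now give $\sup_t|\ty-y|_H\le C\|\tu-u\|$ for all admissible pairs. Pairs with small $\|\tu-u\|$ are therefore close, and $\|\xi\|_\infty\le C\|\tu-u\|$. Each side of the equivalence implies stationarity, and hence $u\in H^1(0,T;H)$. By Lemma \ref{time}(iii) and \eqref{est},
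\[
\|u_\theta-u\|\le C\|\xi\|_\infty\le C\min(\|w\|,\|\tu-u\|).
\]
Thus $\|w\|\asymp\|\tu-u\|$, and Theorem \ref{main} applies.

(ii) For some $j$ we have $a\notin H^1(m(I_j))$. By the difference quotient criterion, $\Lambda(\eps)/\eps$ is unbounded as $\eps\to0$. The pairs of Theorem \ref{rate}(ii) then violate \eqref{QG}.
\end{proof}

\begin{remark}
Let $(y,u)$ be stationary and satisfy (A). If $a$ has bounded variation, then $\Lambda(\eps)\le C\sqrt\eps$ for small $\eps$. Hence $\delta J\ge C^{-1}\|\tu-u\|^4$ for the pairs in (B). This covers monotone mortalities.

Suppose now that $S=\{r_0\}$, that $R\ne\emptyset$, and that $a(r)-(r-r_0)_+^s$ is $C^2$ near $r_0$. Here $0\le s<\frac12$, and $s=0$ means a jump. By scaling, $\Lambda(\eps)\asymp\eps^{s+1/2}$, so
\[
\delta J\ge C^{-1}\|\tu-u\|^{4/(1+2s)} .
\]
Under \eqref{ND}, this exponent cannot be lowered. Together with the appendix and Corollary \ref{threshold}(i), this shows that every order in $[2,4]$ occurs.
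\end{remark}

\section{Concluding remarks}\label{s6}
Under Assumption \ref{A2}, the second order theory of \eqref{cost}--\eqref{state} requires no regularity of $a$ on $S$. In the nondegenerate case, the regularity of $a$ determines the order of growth in the control norm. Our results do not cover a mass that touches $S$ tangentially, or that starts or ends in $S$. They also leave out the case where both alternatives of Assumption \ref{A2}(ii) fail. Finally, the theorems decide the local optimality of a given pair; we do not claim that minimizers exist for every discontinuous $a$.

\appendix
\section{A nondegenerate solution for an arbitrarily rough mortality}
Let $\omega=\Omega$, $|\Omega|=1$ and $0<m_1<m_0$. Let $a\ge a_0>0$ satisfy Assumption \ref{A1}, with $S\subset(m_1,m_0)$. We construct data for which Assumption \ref{A2}, stationarity, \eqref{ND} and (A) all hold.

Take $y^0\equiv y_d\equiv m_0$, and put
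\[
f(r)=ra(r),\qquad\varrho(r)=\frac{(m_0-m_1)^2-(m_0-r)^2}{\mu}.
\]
Choose $\mu$ so large that $\varrho\le\frac12(a_0m_1)^2$. Choose $\alpha<0$ and $\beta>\sup_{[m_1,m_0]}f$. By separation of variables, solve
\[
m'=-\sqrt{f(m)^2-\varrho(m)},\qquad m(0)=m_0,
\]
and let $T$ be the time at which $m=m_1$. Set $y=m$, $u=m'+f(m)$ and $q=p=-\mu u$. Here $\psi=0$.

Assumption \ref{A2} holds, in case (a). We have $u(T)=0$ and $\varrho(m)/(2f(m))\le u\le f(m)$. This gives (S2) and \eqref{ND}. Moreover,
\[
E=\tfrac12m^2+\tfrac\mu2\varrho(m)=m_0m+\text{const}\qquad\text{on }[0,T],
\]
which gives (S3). The calculation \eqref{Eprime} is valid on all of $L$ in this example, and it gives (S1). Explicitly, $\mu(u'-g'(m)u)=m-m_0$ on $L$.

It remains to verify (A). Put $\rho=l(z)/m'$ and $\vartheta=\zeta+\rho$. On $K$ we have $\rho=0$ and $l(h)=m'\vartheta'$. Outside $K$,
\[
m''=u'-g'(m)m',\qquad l(h)=m'\vartheta'+\rho u',\qquad(1-qg''(m))m'=\mu(u''-g'(m)u').
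\]
Outside $K$ these identities give
\[
\mu l(h)^2+(1-qg''(m))l(z)^2+2\zeta'\dot p\,l(z)=\mu(m'\vartheta')^2+\mu(\rho^2m'u')' .
\]
Since $\mathcal D=0$ and $\mu u'(T)=m_1-m_0$, formula \eqref{form} becomes
\[
\cQ(h)=\mu\|\Pi h\|^2+\|\Pi z\|^2+\mu\|m'\vartheta'\|^2+(m_0-m_1)|m'(T)|\rho(T)^2\ge0 .
\]
If $\cQ(h)=0$, then $\Pi h=0$ and $\vartheta\equiv0$. Hence $\zeta=0$ on $K$, and so $\zeta\equiv0$. It follows that $\rho\equiv0$ and $l(h)=0$, so $h=0$. This proves (A).

\end{document}
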